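\documentclass[number,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Within}{\mathrm{Within}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\begin{frontmatter}
\title{Exact Instability Thresholds for High Dimensional Nearest Neighbor Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n(d)$ points be drawn independently from a density on $[0,1]^d$ whose
supremum is $e^{o(d)}$. A query is unstable if its farthest and nearest
$\ell_p$ distances to the points have ratio at most $1+\epsilon$. Giannella
showed that instability holds when $n(d)=e^{o(d)}$ and fails when
$n(d)>[4(1+\epsilon)]^d$. We close this gap. For all $p,\epsilon>0$ we find
the optimal exponents $r_1\le r_2\le r_3$ such that, for every such density
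and with probability tending to one, at $n(d)=e^{(R+o(1))d}$: (i) any given
query is unstable if $R<r_1$; (ii) nearly all queries are unstable if
$R<r_2$; (iii) nearly all queries are stable if $R>r_3$. Always
$r_3<\log(1+\epsilon)$. For $p=2$ and $\epsilon\to0$ the exponents are
asymptotic to $2\epsilon^2/5$, $5\epsilon^2/12$ and $\epsilon^2/2$. They
follow from sharp bounds on the extreme distances that hold for every $n$
and $d$. We also find the extreme values of the limiting distance ratio over
densities bounded by $e^{\beta d}$, for every $\beta>0$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A nearest neighbor carries little information when the farthest point of the
dataset is almost as close. Beyer {\em et al.} \cite{BGRS} called such
queries {\em unstable} and showed that they are common in high dimension.
Adding points can only increase the ratio of the farthest to the nearest
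distance, so one may ask how many points are needed to remove instability.
Giannella \cite{G} studied this question for densities on the cube with
dependent attributes. His answer leaves open all sizes between $e^{o(d)}$ and
$[4(1+\epsilon)]^d$. We give the exact exponents, both for his class of
densities and for a much larger one. Sub-section \ref{contrib} states the
results and sub-section \ref{related} compares them with earlier work.

\subsection{Notations and Definitions}

Fix $p>0$. Put $c(x,y)=|x-y|^p$ for $x,y\in[0,1]$, and
$c_d(\vec x,\vec y)=\frac1d\sum_j c(x_j,y_j)=\|\vec x-\vec y\|_p^p/d$.
The dataset consists of $n=n(d)$ i.i.d.\ vectors $\vec Y_1,\dots,\vec Y_n$
with p.d.f.\ $f_d$ on $[0,1]^d$.\footnote{In \cite{G} the support of $f_d$ is
the whole cube. Our bounds do not need this, and all our extremal examples
satisfy it.} Write $R_d=(\log n)/d$ and $b_d=\log\sup f_d$. For a query
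$\vec q\in[0,1]^d$ let
\[
M_+(\vec q)=\max_i c_d(\vec q,\vec Y_i),\qquad
M_-(\vec q)=\min_i c_d(\vec q,\vec Y_i),\qquad
\rho(\vec q)=\big(M_+(\vec q)/M_-(\vec q)\big)^{1/p}.
\]
The probability of instability is $P_d(\vec q)=\Pr[\rho(\vec q)\le1+\epsilon]$.
As in \cite{G}, instability is {\em admitted} if $P_d(\vec q^{\,d})\to1$ for
all $\epsilon>0$ and all query sequences. We say that $n(\cdot)$ is
{\em below} $r$ if $\limsup R_d<r$, and {\em above} $r$ if $\liminf R_d>r$.
A limit holds for {\em nearly all} queries if it holds uniformly outside sets
of volume $e^{-\Omega(d)}$. We write $\vec Q$ for a uniform random query
independent of the data, and ``w.h.p.'' for ``with probability tending to one''.

Let $\lambda$ be the uniform law on $[0,1]$. We write $\pi(g)$ for
$\int g\,d\pi$, $D(\cdot\|\cdot)$ for relative entropy, and $I(\pi)$ for the
mutual information of a law $\pi$ on $[0,1]^2$. For laws $\nu,\mu$ on $[0,1]$
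and $\theta\in\mathbb R$ define
\[
L_\nu(\theta)=\int\log\Big(\int_0^1e^{\theta c(x,y)}dy\Big)\nu(dx),\qquad
S_\mu(\theta)=\sup_{\pi}\{\theta\pi(c)-I(\pi)\},
\]
where $\pi$ ranges over laws with first marginal $\lambda$ and second marginal
$\mu$. Put $S=S_\lambda$. By $L_{\vec q}$ we mean $L_\nu$ with $\nu$ the
empirical law of $q_1,\dots,q_d$.

A {\em profile} is a convex function $\Lambda$ on $\mathbb R$ with
$\Lambda(0)=0$ whose derivative is $\frac14$-Lipschitz and takes values in
$[0,1]$. The functions $L_\nu$ and $S_\mu$ are profiles (Lemma \ref{kernel}).
For $R\ge0$ let
\[
\Lambda^+(R)=\inf_{\theta>0}\frac{\Lambda(\theta)+R}{\theta},\qquad
\Lambda^-(R)=\sup_{\theta<0}\frac{\Lambda(\theta)+R}{\theta},\qquad
K_\Lambda(R)=\Big(\frac{\Lambda^+(R)}{\Lambda^-(R)}\Big)^{1/p}.
\]
Finally, let $K_1=\max_\nu K_{L_\nu}$, $K_2=K_{L_\lambda}$ and $K_3=K_S$. By
Lemma \ref{contrast}, each equation $K_i(r)=1+\epsilon$ has a unique solution
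$r_i=r_i(\epsilon,p)$.

\subsection{Our Contributions}\label{contrib}

Our first result gives the thresholds.

\begin{theorem}\label{main}
Let $p,\epsilon>0$ and $b_d=o(d)$.
\begin{enumerate}
\item[(i)] If $n(\cdot)$ is below $r_1$, then $P_d\to1$ uniformly over all
queries. If it is above $r_1$, then for the uniform density $P_d\to0$ along
some query sequence.
\item[(ii)] If $n(\cdot)$ is below $r_2$, then $P_d\to1$ for nearly all
queries. If it is above $r_2$, then for the uniform density $P_d\to0$ for
nearly all queries.
\item[(iii)] If $n(\cdot)$ is above $r_3$, then $P_d\to0$ for nearly all
queries. If it is below $r_3$, then there are densities $f_d\le2$ for which
$P_d\to1$ for nearly all queries.
\end{enumerate}
Moreover $0<r_1\le r_2\le r_3<\log(1+\epsilon)$, and
$r_i=\epsilon^2/\kappa_i^2+O(\epsilon^3)$ as $\epsilon\to0$, with
$\kappa_i$ given by (\ref{kappa}). The triple
$(\kappa_1^2,\kappa_2^2,\kappa_3^2)$ equals $(4,\frac{18}5,\frac{16}5)$ for
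$p=1$ and $(\frac52,\frac{12}5,2)$ for $p=2$.
\end{theorem}

Between $r_2$ and $r_3$ the outcome for a typical query thus depends on the
density. The exceptional query sets are exponentially unlikely under $f_d$ as
well. We make no claim at the critical values themselves.

Theorem \ref{main} follows from a finite-sample result. Given $b\ge0$ with
$f_d\le e^b$ and given $u\ge1$, put $R=R_d$ and $\eta=\sqrt{(b+u)/d}$. Define
the events
\begin{align*}
\Within(\Lambda)&:\quad M_-(\vec q)\ge\Lambda^-(R)-7\eta\ \text{ and }\
M_+(\vec q)\le\Lambda^+(R)+7\eta,\\
\Reach(\Lambda)&:\quad M_-(\vec q)\le\Lambda^-(R)+7\eta\ \text{ and }\
M_+(\vec q)\ge\Lambda^+(R)-7\eta.
\end{align*}

\begin{theorem}\label{finite}
For all $p,d,n,b,u$, each event listed below has probability at least
$1-3e^{-u}$. Here ``most $\vec q$'' means all $\vec q$ outside a set of volume
at most $2e^{-2(b+u)}$.
\begin{enumerate}
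\item[(i)] For every $f_d\le e^b$: $\Within(L_{\vec q})$ for every $\vec q$;
$\Within(L_\lambda)$ for most $\vec q$; and $\Reach(S)$ for most $\vec q$.
\item[(ii)] For $f_d\equiv1$: $\Reach(L_{\vec q})$ for every $\vec q$; and
$\Reach(L_\lambda)$ for most $\vec q$.
\item[(iii)] For $b=\log2$ and some $f_d\le2$ depending on $p,n,u$:
$\Within(S)$ for most $\vec q$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) show that each bound in (i) is attained up to $O(\eta)$.
The error does not depend on $n$ or $p$, and it is small enough to give sharp
constants for datasets of polynomial size.

\begin{corollary}\label{cor}
(a) If $b_d=o(d)$, instability is admitted if and only if $\log n=o(d)$.
(b) If $1+b_d=o(\log n)$ and $\log n=o(d)$, then w.h.p.
\[
\kappa_3-o(1)\le(\rho(\vec Q)-1)\sqrt{d/\log n}\le\kappa_2+o(1),
\]
and both constants are attained.
\end{corollary}

For $p=2$ the two constants are $1.414\ldots$ and $1.549\ldots$, so the choice
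of density affects $\rho-1$ by less than ten percent in the limit.

The condition $b_d=o(d)$ excludes even i.i.d.\ attributes with a fixed
non-uniform law. Theorem \ref{beta} in Section \ref{expo} allows
$b_d\le\beta d$ for any $\beta$ and gives the three optimal bounds on $\rho$
in that generality.

\subsection{Related Work}\label{related}

Beyer {\em et al.} \cite{BGRS} and Fran\c cois {\em et al.} \cite{FWV} gave
sufficient conditions for instability with $n$ fixed, and Durrant and Kab\'an
\cite{DKa} studied the converse. Pestov \cite{P} used concentration of measure
to allow sub-exponential $n$. Biau and Mason \cite{BM} found the limit law of
the range of the distances for i.i.d.\ attributes, a query at the origin,
$p\ge1$ and $n=o(d^{1/5}/\log^{6/5}d)$. Tyukin {\em et al.} \cite{TGMG} proved
exponential concentration bounds that are uniform over fractional $p$.

Giannella \cite{G} is the closest work. Assuming $b_d=o(d)$, he proved the
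``if'' half of Corollary \ref{cor}(a). For $p\ge1$ and $n>[4(1+\epsilon)]^d$
he showed that $P_d$ stays bounded away from one on a query set of volume
$e^{-o(d)}$. Theorem \ref{main} replaces the base $4(1+\epsilon)$ by the
optimal base $e^{r_3}=1+\Theta(\epsilon^2)$ (as $\epsilon\to0$). It also makes
$P_d$ tend to zero, does so on nearly the whole cube, covers all $p>0$, and
extends instability up to the optimal exponential size.

Our formulas come from information theory, where the dataset is a random
codebook. For codewords with i.i.d.\ letters, the limit of the nearest distance
is known; see Dembo and Kontoyiannis \cite{DK}. Theorem \ref{finite}(ii) is a
finite-sample form of that large deviation calculation, which we need for
sharpness. The function $S^-$ is the information constrained transport cost
\cite{BWO}. It also describes codes with a prescribed output law \cite{SLY}
and constant-composition codebooks \cite{KS}, and the latter suggest our
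example in Theorem \ref{finite}(iii). On the Euclidean sphere, an asymptotic
analogue of our bound $\Reach(S)$ is known: spherical caps essentially minimize
the intersection with a random cap (see \cite[Proposition 3.3]{BWO} and the
work cited there). We also borrow the change of measure from Shannon's coding
theorem, the blowing-up method \cite{Ma}, and the device of conditioning on
earlier coordinates, which is standard in information theory (Yu \cite{Y}
obtains exact concentration exponents in product spaces by related methods).

To our knowledge, the following are new: the optimal bounds over the whole
class of dependent densities on the cube, the error term uniform in $n$ and
$p$, the resulting thresholds, and Theorem \ref{beta}.

\section{Instability Results}\label{inst}

We use standard properties of relative entropy \cite{CT} and McDiarmid's
inequality \cite{Mc}. The latter says that if a function $F$ of $d$
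independent variables changes by at most $w/d$ when one variable is changed,
then
\begin{equation}\label{mcd}
\Pr[F\ge EF+w\eta]\le e^{-2d\eta^2}\qquad(w,\eta>0),
\end{equation}
and likewise for $-F$. The next three lemmas do not involve $d$ and are proved
in the appendix. For a profile put
$J_\Lambda(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$.

\begin{lemma}\label{profile}
Let $\Lambda$ be a profile.
\begin{enumerate}
\item[(a)] $\Lambda^+$ is concave and nondecreasing, $\Lambda^-$ is convex and
nonincreasing, both take values in $[0,1]$, and $\Lambda^\pm(0)=\Lambda'(0)$.
For $R,s\ge0$, $|\Lambda^\pm(R+s)-\Lambda^\pm(R)|\le\sqrt{s/2}$.
\item[(b)] $J_\Lambda$ is nonnegative and nondecreasing in $|\theta|$ on each
half-line. For $R,\gamma>0$ there are $\theta_-<0<\theta_+$ with
$J_\Lambda(\theta_\pm)+\gamma|\theta_\pm|=R$. They satisfy
$\Lambda'(\theta_+)\ge\Lambda^+(R)-\gamma$ and
$\Lambda'(\theta_-)\le\Lambda^-(R)+\gamma$.
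\end{enumerate}
\end{lemma}

\begin{lemma}\label{kernel}
$L_\nu$ and $S_\mu$ are profiles. For each $\mu,\theta$ there are functions
$\varphi,\psi$, each of oscillation at most $|\theta|$, such that
$k=k_{\mu,\theta}(x,y)=e^{\theta c(x,y)-\varphi(x)-\psi(y)}$ satisfies
$\int k(x,y)\mu(dy)=1$ for all $x$ and $\int k(x,y)dx=1$ for all $y$.
With $\pi=k\cdot(\lambda\otimes\mu)$,
\[
S_\mu(\theta)=\lambda(\varphi)+\mu(\psi),\qquad S_\mu'(\theta)=\pi(c),\qquad
J_{S_\mu}(\theta)=\pi(\log k).
\]
\end{lemma}

Let $a(x)$ and $v(x)$ be the mean and variance of $c(x,\cdot)$ under
$\lambda$, let $m=\lambda(a)=2/[(p+1)(p+2)]$, and put
\begin{equation}\label{kappa}
\kappa_1^2=\frac8{p^2}\max_\nu\frac{\nu(v)}{\nu(a)^2},\qquad
\kappa_2^2=\frac{8\lambda(v)}{p^2m^2},\qquad
\kappa_3^2=\frac{8(\lambda(v)-\Var_\lambda a)}{p^2m^2}.
\end{equation}

\begin{lemma}\label{contrast}
(a) There is $C_p>0$ such that $L_\nu^-(R),S^-(R)\ge C_pe^{-pR}$ for all
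$\nu,R$. The maps $\nu\mapsto L_\nu^\pm(R)$ are weakly continuous.
(b) $K_1\ge K_2\ge K_3$ are increasing homeomorphisms from $[0,\infty)$ onto
$[1,\infty)$, and $K_3(R)>e^R$ for $R>0$.
(c) $K_i(R)=1+\kappa_i\sqrt R+O(R)$ as $R\to0$. The $\kappa_i$ are positive
and have the values stated in Theorem \ref{main}.
\end{lemma}

Replacing $c$ by $1-c$ turns $\Lambda(\theta)$ into $\theta+\Lambda(-\theta)$,
$\Lambda^+$ into $1-\Lambda^-$, and $M_+$ into $1-M_-$. Our bounds on $M_+$
use only that $c$ is continuous with values in $[0,1]$. Each therefore has a
counterpart for $M_-$, whose proof we omit.

\paragraph{The events $\Within$ in Theorem \ref{finite}(i)}
Since $f_d\le e^b$, the union and Chernoff bounds give
$\Pr[M_+(\vec q)>t]\le ne^be^{d(L_{\vec q}(\theta)-\theta t)}$ for all
$\theta>0$. If $t>L_{\vec q}^+(R+\eta^2)$, some $\theta$ makes this at most
$e^{-u}$. Hence
\begin{equation}\label{chernoff}
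\Pr\big[M_+(\vec q)>L_{\vec q}^+(R+\eta^2)\big]\le e^{-u}.
\end{equation}
By Lemma \ref{profile}(a), $L_{\vec q}^+(R+\eta^2)\le L_{\vec q}^+(R)+\eta$,
which proves $\Within(L_{\vec q})$.

Because $0\le L_{\delta_x}(\theta)/\theta\le1$, changing one coordinate of
$\vec q$ changes $L_{\vec q}^+(R)$ by at most $1/d$. The mean of an infimum is
at most the infimum of the means, so $EL_{\vec Q}^+(R)\le L_\lambda^+(R)$. By
(\ref{mcd}), $L_{\vec q}^+(R)\le L_\lambda^+(R)+\eta$ outside a set of volume
$e^{-2d\eta^2}=e^{-2(b+u)}$. This proves $\Within(L_\lambda)$.

\paragraph{Theorem \ref{finite}(iii)}
By Lemma \ref{profile}(a) we may choose $\theta_-<0<\theta_+$ with
\[
\frac{S(\theta_+)+R+\eta^2}{\theta_+}\le S^+(R)+\eta,\qquad
\frac{S(\theta_-)+R+\eta^2}{\theta_-}\ge S^-(R)-\eta .
\]
Take $k_\pm,\varphi_\pm,\psi_\pm$ from Lemma \ref{kernel} for $\mu=\lambda$
and $\theta=\theta_\pm$. Let $A$ be the set of $\vec y$ such that
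$\frac1d\sum_j\psi_\pm(y_j)\le\lambda(\psi_\pm)+|\theta_\pm|\eta$ for both
signs. Define $A'$ in the same way with $\varphi_\pm$. By (\ref{mcd}), each
set has complement of volume at most $2e^{-2(b+u)}<\frac12$.

Draw the data uniformly from $A$. This density is at most $2=e^b$, so
$\prod_jk_\pm(q_j,y_j)$ has mean at most $e^b$ at a data point $\vec y$. By
Markov's inequality, with probability at least $1-2e^{-u}$ both products are
at most $ne^{b+u}=e^{d(R+\eta^2)}$ at every data point. For $\vec q\in A'$,
taking logarithms gives
\[
\theta_\pm c_d(\vec q,\vec Y_i)\le R+\eta^2+S(\theta_\pm)+2|\theta_\pm|\eta
\qquad\text{for all }i.
\]
Thus $S^-(R)-3\eta\le M_-\le M_+\le S^+(R)+3\eta$. To obtain full support,
mix in the uniform density on the cube with weight $e^{-u}/n$. This adds at
most $e^{-u}$ to the failure probability.

\section{Dataset Size Assumption}\label{size}

We now show that a large dataset must contain near and far points, whatever
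the density. It is enough to do so for a small set of queries.

\begin{lemma}\label{spread}
Let $u,\eta>0$ and $t\in\mathbb R$ be arbitrary. Suppose that
$\Pr[c_d(\vec x,\vec Y_1)\ge t]\ge u/n$ on a set of $\vec x$ of volume at
least $e^{-2d\eta^2}$. Then $\Pr[M_+(\vec q)<t-2\eta]\le e^{-u}$ for all
$\vec q$ outside a set of volume at most $e^{-2d\eta^2}$.
\end{lemma}

To see this, let
$F(\vec x)=\max\{s:\Pr[c_d(\vec x,\vec Y_1)\ge s]\ge u/n\}$. Then
$|F(\vec x)-F(\vec x')|\le\sup_{\vec y}|c_d(\vec x,\vec y)-c_d(\vec x',\vec y)|$,
so $F$ is continuous and (\ref{mcd}) applies with $w=1$. The upper tail bound
and the hypothesis force $EF(\vec Q)\ge t-\eta$. The lower tail bound then
gives $F\ge t-2\eta$ outside a set of volume $e^{-2d\eta^2}$. Finally,
$\Pr[M_+(\vec q)<F(\vec q)]\le(1-u/n)^n\le e^{-u}$.

\paragraph{The event $\Reach(S)$}
Put $R'=R-\log(2u)/d$ and note that $R-R'\le u/d\le\eta^2$. First assume
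$R'>0$. By Lemma \ref{profile}, there is $\theta>0$ with
\[
J_S(\theta)+3\theta\eta=R',\qquad
t:=S'(\theta)-\eta\ \ge\ S^+(R')-4\eta\ \ge\ S^+(R)-5\eta .
\]
Let $k=k_{\lambda,\theta}$ and $k_d(\vec x,\vec y)=\prod_jk(x_j,y_j)$. Define
\[
G=\{(\vec x,\vec y):c_d\ge t,\ k_d\le e^{dR'}\},\qquad
h(\vec x)=\int\mathbf 1_G(\vec x,\vec y)\,k_d(\vec x,\vec y)f_d(\vec y)\,d\vec y .
\]
The definition of $G$ gives
\begin{equation}\label{change}
\Pr[c_d(\vec x,\vec Y_1)\ge t]\ge e^{-dR'}h(\vec x),
\end{equation}
and $e^{-dR'}=2u/n$. We need to show that $h\ge\frac12$ on a set that is not
too small.

Under the density $k_d$ the pairs $(x_j,y_j)$ are independent, and $\log k$
has oscillation at most $3\theta$. By Lemma \ref{kernel} and (\ref{mcd}), the
complement of $G$ has $k_d$-probability at most $2e^{-2(b+u)}$. We now use
both marginals of $k$. Since $\int k\,dx=1$, the function $k_df_d$ is a
probability density, and it is at most $e^bk_d$. Hence
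$\int h\ge1-2e^{-2}$. Since $\int k\,dy=1$, we also have $h\le e^b$. Therefore
\[
\mathrm{Volume}\{h\ge\tfrac12\}\ge(\tfrac12-2e^{-2})e^{-b}\ge e^{-b-2}\ge e^{-2d\eta^2}.
\]
By (\ref{change}) and Lemma \ref{spread}, $M_+(\vec q)\ge S^+(R)-7\eta$ with
probability at least $1-e^{-u}$, for $\vec q$ outside a set of volume
$e^{-2(b+u)}$.

If $R'\le0$, then $R\le\eta^2$, so $\Lambda^+(R)\le\Lambda'(0)+\eta$ for every
profile. By (\ref{mcd}), for every $\vec q$ we have
$c_d(\vec q,\vec Y_1)\ge L_{\vec q}'(0)-\eta$ except with probability
$e^{b-2d\eta^2}\le e^{-u}$. Also $L_{\vec q}'(0)\ge m-\eta$ outside a set of
volume $e^{-2(b+u)}$. Since $m=S'(0)=L_\lambda'(0)$, this settles the case
$R'\le0$ for all three profiles $S$, $L_\lambda$ and $L_{\vec q}$.

\paragraph{Theorem \ref{finite}(ii)}
Let $f_d\equiv1$ and $R'>0$. Repeat the argument with $L_\lambda$ in place of
$S$ and with $k(x,y)=\exp(\theta c(x,y)-L_{\delta_x}(\theta))$. Under this
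density, $c$ and $\log k$ have means $L_\lambda'(\theta)$ and
$J_{L_\lambda}(\theta)$, and $\log k$ has oscillation at most $2\theta$. We
still have $\int k\,dy=1$. The identity $\int k\,dx=1$ was needed only to make
$k_df_d$ a probability density, which now holds because $f_d\equiv1$. This
proves $\Reach(L_\lambda)$.

For a given $\vec q$, choose $\theta$ and $t$ for the profile $L_{\vec q}$
instead. Under the product density $k_d(\vec q,\cdot)$, the means of $c_d$ and
$\frac1d\log k_d$ are $L_{\vec q}'(\theta)$ and $J_{L_{\vec q}}(\theta)$. So
(\ref{mcd}) gives $h(\vec q)\ge1-2e^{-2}\ge\frac12$, and (\ref{change}) gives
$\Pr[M_+(\vec q)<t]\le e^{-u}$. The proof of Theorem \ref{finite} is complete.

\paragraph{Theorem \ref{main}}
Suppose that $R_d$ is bounded and $\eta$ is small. By Lemma \ref{contrast}(a),
uniformly for $\Lambda=S$ or $\Lambda=L_\nu$,
\begin{equation}\label{ratio}
\Within(\Lambda)\Rightarrow\rho\le K_\Lambda(R_d)+O(\eta),\qquad
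\Reach(\Lambda)\Rightarrow\rho\ge K_\Lambda(R_d)-O(\eta).
\end{equation}
Take $u=\tau d$ with $\tau>0$ small. Then $\eta\to\sqrt\tau$, and all
exceptional volumes and probabilities are $e^{-\Omega(d)}$. The three
statements for $n(\cdot)$ below $r_i$ follow from the three $\Within$ events
and Lemma \ref{contrast}(b).

If $n(\cdot)$ is above $r_i$, we may assume that $R_d$ tends to a finite
$R>r_i$, since deleting points cannot increase $\rho$. The three statements
then follow from the three $\Reach$ events. In (i) we take queries whose
empirical laws converge to a $\nu$ attaining $K_1(R)$. The claims about the
size of $r_i$ are Lemma \ref{contrast}(b) and (c).

\paragraph{Corollary \ref{cor}}
If $R_d\to0$, then $n(\cdot)$ is below $r_1$ for every $\epsilon$. Otherwise,
for small $\epsilon$, it is above $r_3$ along a subsequence, to which the
proof above applies. This gives (a). For (b), choose $u\to\infty$ with
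$u=o(\log n)$, so that $\eta=o(\sqrt{R_d})$, and combine (\ref{ratio}) with
Lemma \ref{contrast}(c). The densities in Theorem \ref{finite}(ii) and (iii)
attain $\kappa_2$ and $\kappa_3$.

\section{Exponentially Bounded Densities}\label{expo}

Fix $R,\beta\in(0,\infty)$. Let $\mathcal M_\beta$ be the set of finite convex
combinations $\Lambda=\sum_lw_lS_{\mu_l}$, with $w_l>0$, such that
$\sum_lw_lD(\mu_l\|\lambda)\le\beta$. Let $V_+$ and $V_-$ be the supremum and
infimum of $\pi(c)$ over laws $\pi$ with first marginal $\lambda$ such that
$I(\pi)\le R$ and $D(\pi\|\lambda\otimes\lambda)\le R+\beta$. Put
\[
\underline K=\inf_{\Lambda\in\mathcal M_\beta}K_\Lambda(R),\qquad
\overline K=(V_+/V_-)^{1/p}.
\]
By (\ref{gibbs}) in the appendix, all denominators here are at least
$L_\lambda^-(R+\beta)>0$.

\begin{theorem}\label{beta}
Let $R_d\to R$ and $\limsup b_d/d\le\beta$. For every $\gamma>0$ and every
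query sequence $\vec q^{\,d}$, w.h.p.
\[
\underline K-\gamma\le\rho(\vec Q)\le\overline K+\gamma,\qquad
\rho(\vec q^{\,d})\le K_1(R+\beta)+\gamma .
\]
None of the three constants can be improved. Moreover $\underline K>1$, so
instability is not admitted.
\end{theorem}

In the proofs $\gamma\in(0,\min\{1,R\})$ is arbitrarily small and $d$ is large.

\paragraph{The constant $K_1(R+\beta)$}
The bound follows from (\ref{chernoff}) and its counterpart with $u=\sqrt d$.
These also show that $M_-\ge C_pe^{-p(R+\beta+1)}$ w.h.p., uniformly in the
query. Hence small additive errors in $M_\pm$ cause small errors in $\rho$
throughout this section.

For sharpness, take queries $\vec q$ whose empirical laws tend to a $\nu$
attaining $K_1(R+\beta)$. Let $A_+$ and $A_-$ be sets of volume $e^{-\beta d}$
on which $c_d(\vec q,\cdot)$ is largest and smallest, and put
$f_d=(1+e^{\beta d}\mathbf 1_{A_+}+e^{\beta d}\mathbf 1_{A_-})/3$. By Theorem
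\ref{finite}(ii), a sample of $n'=\lfloor ne^{\beta d}/d\rfloor$ uniform points
meets $\{c_d(\vec q,\cdot)\ge L_\nu^+(R+\beta)-\gamma\}$ w.h.p. So this set has
volume at least $1/(2n')$, and $f_d$-probability at least
$\frac13\min\{1,d/(2n)\}$. It therefore contains a data point w.h.p. The same
argument applies to $M_-$.

\paragraph{The lower bound $\underline K$}
Replace $f_d$ by its averages over the grid cubes of side $1/d$. This does not
increase $b_d$, and the two datasets can be coupled so that all values of
$c_d$ change by $o(1)$. Let $\vec Y=(Y_1,\dots,Y_d)$ have density $f_d$, and
let $\mu_j^{\vec y}$ be the law of $Y_j$ given $Y_1=y_1,\dots,Y_{j-1}=y_{j-1}$.
Only finitely many such laws occur, so no measurability question arises. Put
\[
\Lambda_{\vec y}=\frac1d\sum_jS_{\mu_j^{\vec y}},\qquad
H_{\vec y}=\frac1d\sum_jD(\mu_j^{\vec y}\|\lambda).
\]
By the chain rule, $EH_{\vec Y}=\frac1d\int f_d\log f_d\le b_d/d$. By Markov's
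inequality, the probability that $H_{\vec Y}\le(1+\gamma)\beta$ is bounded
away from zero.

Apply Lemma \ref{profile}(b) to $\Lambda_{\vec y}$ with parameters $R-\gamma$
and $\gamma$, and round the two roots toward zero to multiples of $\gamma$.
This gives $\theta_\pm(\vec y)\in\gamma\mathbb Z\cap[-R/\gamma,R/\gamma]$ with
\[
J_{\Lambda_{\vec y}}(\theta_\pm)\le R-\gamma,\quad
\Lambda_{\vec y}'(\theta_+)\ge\Lambda_{\vec y}^+(R)-2\sqrt\gamma,\quad
\Lambda_{\vec y}'(\theta_-)\le\Lambda_{\vec y}^-(R)+2\sqrt\gamma,
\]
because $\sqrt{\gamma/2}+\gamma+\gamma/4\le2\sqrt\gamma$. By the pigeonhole
principle there is a set $B$, of $f_d$-probability at least some $\alpha>0$
independent of $d$, on which $H_{\vec y}\le(1+\gamma)\beta$, the numbers
$\theta_\pm$ are constant, and each of $\Lambda^\pm_{\vec y}(R)$ varies by at
most $\gamma$. Fix $\vec y_0\in B$ and put
$\Lambda=\Lambda_{\vec y_0}\in\mathcal M_{(1+\gamma)\beta}$.

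Let $k_d(\vec x,\vec y)=\prod_jk_{\mu_j^{\vec y},\theta_+}(x_j,y_j)$ and let
$(\vec X,\vec Y)$ have density $k_df_d$. Given the earlier pairs, $(X_j,Y_j)$
has the law $\pi$ of Lemma \ref{kernel} for $\mu=\mu_j^{\vec Y}$. Thus
$\vec X$ is uniform and $\vec Y$ has density $f_d$. Each of
\[
c_d(\vec X,\vec Y)-\Lambda_{\vec Y}'(\theta_+),\qquad
\tfrac1d\log k_d(\vec X,\vec Y)-J_{\Lambda_{\vec Y}}(\theta_+)
\]
is an average of $d$ uniformly bounded martingale differences, so it tends to
zero in probability. Consequently
$G=\{c_d\ge\Lambda^+(R)-4\sqrt\gamma,\ k_d\le e^{d(R-\gamma/2)}\}$ has
probability at least $\alpha/2$.

Define $h$ from this $G$ as in Section \ref{size}. Since $\vec X$ is uniform,
$h\le1$, and so $h\ge\alpha/4$ on a set of volume at least $\alpha/4$. On that
set, as in (\ref{change}),
\[
\Pr[c_d(\vec x,\vec Y_1)\ge\Lambda^+(R)-4\sqrt\gamma]\ge
\tfrac\alpha4e^{-d(R-\gamma/2)}\ge d/n.
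\]
Lemma \ref{spread} with $u=d$ and $\eta=\sqrt\gamma$ yields
$M_+(\vec Q)\ge\Lambda^+(R)-6\sqrt\gamma$ w.h.p. Using $\theta_-$ gives
$M_-(\vec Q)\le\Lambda^-(R)+6\sqrt\gamma$ w.h.p., for the same $\Lambda$.
The profile $\tilde\Lambda=(\Lambda+\gamma S)/(1+\gamma)$ lies in
$\mathcal M_\beta$. It satisfies
$|\tilde\Lambda(\theta)-\Lambda(\theta)|\le\gamma|\theta|$, whence
$|\tilde\Lambda^\pm-\Lambda^\pm|\le\gamma$. So w.h.p.\
$M_++7\sqrt\gamma\ge\underline K^p(M_--7\sqrt\gamma)$, which proves the bound.

\paragraph{Sharpness of $\underline K$}
Let $\Lambda=\sum_lw_lS_{\mu_l}\in\mathcal M_\beta$. Choose $\theta_\pm$
attaining $\Lambda^\pm(R)$ to within $\gamma$, and take
$k_{l,\pm},\varphi_{l,\pm},\psi_{l,\pm}$ from Lemma \ref{kernel}. Give each
coordinate $j$ a label $l(j)$, with frequencies tending to $w_l$, and let $g$
be the density of $\bigotimes_j\mu_{l(j)}$. By the law of large numbers there
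are sets of $g$-probability $1-o(1)$ on which, uniformly,
\[
\tfrac1d\log g\le\beta+o(1),\qquad
\tfrac1d\textstyle\sum_j\psi_{l(j),\pm}(y_j)=\sum_lw_l\mu_l(\psi_{l,\pm})+o(1).
\]
Let $f_d$ be $g$ conditioned on such a set. Each product
$\prod_jk_{l(j),\pm}(q_j,y_j)$ has mean one under $g$, so w.h.p.\ both are at
most $dn$ at all data points. Take logarithms and apply the law of large
numbers to $\varphi_{l(j),\pm}(Q_j)$. We get
$\theta_\pm c_d(\vec Q,\vec Y_i)\le R+\Lambda(\theta_\pm)+o(1)$ for all $i$,
w.h.p. Thus $\Lambda^-(R)-2\gamma\le M_-\le M_+\le\Lambda^+(R)+2\gamma$ w.h.p.
Mixing in the uniform density with weight $1/(dn)$ gives full support.

\paragraph{The upper bound $\overline K$}
Let $Z=\int M_+(\vec q)\,d\vec q$, a function of the dataset. By (\ref{mcd}),
$M_+(\vec Q)-Z\to0$ in probability. Suppose that
$\Pr[Z>V_++\gamma]\ge\alpha>0$ along a subsequence, and condition on this
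event. The query remains uniform. If $\vec Y^*$ is its farthest data point,
then $(\vec Q,\vec Y^*)$ has density at most $nf_d(\vec y)/\alpha$. Hence the
mutual information of this pair is at most $\log(n/\alpha)$, and its relative
entropy with respect to $\lambda^{\otimes2d}$ is at most $\log(n/\alpha)+b_d$.

Let $\pi$ be the average of the laws of $(Q_j,Y^*_j)$. As the $Q_j$ are
independent with law $\lambda$, both quantities are superadditive over
coordinates and convex in the law of a pair. So $I(\pi)\le R+o(1)$ and
$D(\pi\|\lambda\otimes\lambda)\le R+\beta+o(1)$, while $\pi(c)>V_++\gamma$.
Then $(1-\frac\gamma2)\pi+\frac\gamma2\lambda\otimes\lambda$ meets the
constraints defining $V_+$ and has cost above $V_+$, a contradiction. The
argument for $V_-$ is the same.

\paragraph{Sharpness of $\overline K$}
By mixing with $\lambda\otimes\lambda$, choose $\pi$ with
$\pi(c)\ge V_+-\gamma$ that meets both constraints strictly. Let $\mu$ be its
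second marginal and $k=d\pi/d(\lambda\otimes\mu)$. Since
$D(\pi\|\lambda\otimes\lambda)=I(\pi)+D(\mu\|\lambda)$, we can choose
$I(\pi)<s'<s<R$ with $D(\mu\|\lambda)<R+\beta-s$. Let $A$ be the set where the
density of $\mu^{\otimes d}$ is at most $e^{d(R+\beta-s)}$, and let $g_+$ be
this density conditioned on $A$. By the law of large numbers,
\[
\pi^{\otimes d}\big\{\vec y\in A,\ c_d\ge V_+-2\gamma,\
\textstyle\prod_jk(x_j,y_j)\le e^{ds'}\big\}\to1 .
\]
As in (\ref{change}), for $\vec q$ outside a set of volume $o(1)$, the set
$\{c_d(\vec q,\cdot)\ge V_+-2\gamma\}$ has $g_+$-probability at least
$\frac12e^{-ds'}$. Put $w_+=e^{-d(R-s)}$, construct $g_-,w_-$ likewise for
$V_-$, and let $f_d=w_+g_++w_-g_-+(1-w_+-w_-)$. Then $f_d=O(e^{\beta d})$ and
$nw_+e^{-ds'}\to\infty$. Hence $M_+(\vec Q)\ge V_+-2\gamma$ w.h.p., and
similarly $M_-(\vec Q)\le V_-+2\gamma$.

The remaining claim, $\underline K>1$, is proved at the end of the appendix.

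\appendix
\section{Some Proofs}

\paragraph{Lemma \ref{profile}}
The functions $\Lambda^\pm$ are an infimum and a supremum of affine functions
of $R$. The quotient $\Lambda(\theta)/\theta$ is nondecreasing, lies in
$[0,1]$, and tends to $\Lambda'(0)$ at zero. This gives all of (a) except the
last claim. From $\Lambda(\theta)\le\theta\Lambda'(0)+\theta^2/8$ we get
$|\Lambda^\pm(s)-\Lambda'(0)|\le\inf_{\theta>0}(\theta/8+s/\theta)=\sqrt{s/2}$.
Concavity and convexity extend this to every increment of length $s$.

For (b), $J_\Lambda(\theta)=\int_0^\theta t\Lambda''(t)dt$ gives the sign and
the monotonicity. The roots exist by the intermediate value theorem. Their
equations say that
$(\Lambda(\theta_\pm)+R)/\theta_\pm=\Lambda'(\theta_\pm)\pm\gamma$, which gives
the two inequalities.

\paragraph{Lemma \ref{kernel}}
$L_\nu'$ and $L_\nu''$ are averages of means and variances of $[0,1]$-valued
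variables, so $L_\nu$ is a profile.

We use the existence theorem for the Schr\"odinger system (see \cite{DG},
Theorem 2.8 and Section 2). For two probability measures on Polish spaces and
a bounded Borel cost, it provides bounded $\varphi,\psi$ for which both
marginal identities hold almost everywhere. Redefining them on null sets by
$\varphi(x)=\log\int e^{\theta c(x,y)-\psi(y)}\mu(dy)$ and
$\psi(y)=\log\int e^{\theta c(x,y)-\varphi(x)}dx$ makes the identities hold
everywhere. These formulas also bound the oscillations by $|\theta|$.

Write $\pi_\theta$ for the resulting law. Every coupling $\pi$ of $\lambda$ and
$\mu$ satisfies
\[
\theta\pi(c)-I(\pi)=\lambda(\varphi)+\mu(\psi)-D(\pi\|\pi_\theta).
\]
So $\pi_\theta$ attains $S_\mu(\theta)=\lambda(\varphi)+\mu(\psi)$, and
$\pi_\theta(c)$ is a subgradient of the convex function $S_\mu$. Let
$\Delta=\pi_\theta(c)-\pi_{\theta'}(c)$. The displayed identity for $\theta$
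and for $\theta'$, together with Pinsker's inequality, gives
\[
(\theta-\theta')\Delta=D(\pi_\theta\|\pi_{\theta'})+D(\pi_{\theta'}\|\pi_\theta)\ge4\Delta^2 .
\]
The subgradient is thus $\frac14$-Lipschitz, and so it is the derivative.
Finally, $\pi_\theta(\log k)=\theta S_\mu'(\theta)-S_\mu(\theta)$.

\paragraph{Lemma \ref{contrast}(a)}
Let $\pi$ have marginals $\lambda$ and $\mu$. The Gibbs variational
inequality, applied for each $x$, gives
\begin{equation}\label{gibbs}
\theta\pi(c)\le L_\lambda(\theta)+D(\pi\|\lambda\otimes\lambda)
=L_\lambda(\theta)+I(\pi)+D(\mu\|\lambda).
\end{equation}
In particular $S\le L_\lambda$, so $L_\lambda^-\le S^-\le S^+\le L_\lambda^+$.
Put $C=2\Gamma(1+1/p)$. For $s>0$ we have
$\int_0^1e^{-s|x-y|^p}dy\le Cs^{-1/p}$. Taking $\theta=-s$ with $s=e(Ce^R)^p$
yields $L_\nu^-(R)\ge1/(ps)$, which is the required bound. The functions
$x\mapsto L_{\delta_x}(\theta)/\theta$ are bounded and share the modulus of
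continuity of $c$. So weak convergence of $\nu$ implies convergence of
$L_\nu(\theta)/\theta$ uniformly in $\theta$, and hence of $L_\nu^\pm(R)$. By
compactness, the maximum defining $K_1$ is attained.

\paragraph{Lemma \ref{contrast}(b)}
For $0<r<1$ let $\pi$ have density
\[
\tfrac1{2r}\big(\mathbf 1\{|x-y|\le r\}+\mathbf 1\{x+y\le r\}+\mathbf 1\{x+y\ge2-r\}\big).
\]
Both marginals are $\lambda$. The density equals $1/r$ on two corner triangles
of total mass $r$, and $1/(2r)$ on the rest of its support. Thus
$e^{-I(\pi)}=2^{1-r}r$, and we may choose $r$ so that $I(\pi)$ is any given
$R>0$. Under $\pi$, the variable $|x-y|$ has density $(1+r-2z)/r$ at
$z\in[0,r]$. Since $S(\theta)\ge\theta\pi(c)-R$ and $\sqrt e<2$,
\[
S^-(R)\le\pi(c)=mr^p\big(1+\tfrac{p(1-r)}2\big)\le m\big(re^{(1-r)/2}\big)^p<me^{-pR}.
\]
As $S^+\ge m$, we obtain $K_3(R)>e^R$. The ordering of the $K_i$ follows from
$S\le L_\lambda$.

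Integrating over an interval of length $e^{-R}$ containing $x$ gives
$L_\nu(\theta)\ge\theta e^{-pR}-R$ for $\theta<0$, so $L_\nu^-(R)\le e^{-pR}$.
Thus $S^-$ and $L_\nu^-$ are positive, convex and tend to zero, and so they are
strictly decreasing. Hence $K_S$, every $K_{L_\nu}$, and the attained maximum
$K_1$ are strictly increasing. They equal one at zero. Continuity follows from
Lemma \ref{profile}(a) and the lower bound in (a), both uniform in $\nu$.

\paragraph{Lemma \ref{contrast}(c)}
For a law $\mu$ define
\[
\bar c_\mu(x,y)=c(x,y)-\int c(x,y')\mu(dy')-\int c(x',y)dx'+(\lambda\otimes\mu)(c).
\]
Then $|\bar c_\mu|\le2$, and
\begin{equation}\label{sigma}
\sigma_\mu^2:=(\lambda\otimes\mu)(\bar c_\mu^{\,2})
=\tfrac12\iint\Var_\lambda\big(c(\cdot,y)-c(\cdot,y')\big)\mu(dy)\mu(dy')\le1 .
\end{equation}
For $y\ne y'$, the continuous function $c(\cdot,y)-c(\cdot,y')$ has opposite
signs at $y$ and $y'$. So $\sigma_\mu>0$ unless $\mu$ is a point mass.
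Expanding the square shows that $\sigma_\lambda^2=\lambda(v)-\Var_\lambda a$.

For $|s|\le\frac12$, the law $(1+s\bar c_\mu)\cdot(\lambda\otimes\mu)$ couples
$\lambda$ and $\mu$ and has cost $S_\mu'(0)+s\sigma_\mu^2$. Its mutual
information is $s^2\sigma_\mu^2/2+O(|s|^3)$, and is at most $s^2\sigma_\mu^2$.
Taking $\mu=\lambda$ and $s=\theta$ gives the lower bound in
\[
S(\theta)=m\theta+\sigma_\lambda^2\theta^2/2+O(|\theta|^3).
\]
For the upper bound, every coupling of $\lambda$ with itself has
$\pi(c)=m+\pi(\bar c_\lambda)$, so the Gibbs inequality gives
$S(\theta)\le m\theta+\log\iint e^{\theta\bar c_\lambda}$. Also
$L_\nu(\theta)=\nu(a)\theta+\nu(v)\theta^2/2+O(|\theta|^3)$ uniformly in
$\nu$, and $a,v$ are bounded away from zero.

Suppose $\Lambda(\theta)=m_0\theta+\sigma^2\theta^2/2+O(|\theta|^3)$ with
$\sigma>0$, and put $\theta_0=\sqrt{2R}/\sigma$. For $0<\theta\le4\theta_0$,
\[
(\Lambda(\theta)+R)/\theta=m_0+\sigma^2\theta/2+R/\theta+O(R),
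\]
whose infimum is $m_0+\sigma\sqrt{2R}+O(R)$. For larger $\theta$ the left side
is at least $\Lambda(4\theta_0)/(4\theta_0)=m_0+2\sigma\sqrt{2R}+O(R)$.
Treating $\theta<0$ alike, we get $\Lambda^\pm(R)=m_0\pm\sigma\sqrt{2R}+O(R)$.
Hence $K_\Lambda(R)=1+\sigma\sqrt{8R}/(pm_0)+O(R)$, which yields (\ref{kappa}).

For the special values put $z=(x-\frac12)^2$, so that $\lambda(z)=\frac1{12}$
and $\Var_\lambda z=\frac1{180}$. For $p=2$ we have $a=\frac1{12}+z$ and
$v=\frac1{180}+\frac z3$. Thus $m=\frac16$ and $\lambda(v)=\frac1{30}$, and
$\nu(v)/\nu(a)^2$ has maximum $\frac54$, at $\nu(z)=\frac1{20}$. For $p=1$ we
have $a=\frac14+z$ and $v=a-a^2-\frac16$. Thus $m=\frac13$ and
$\lambda(v)=\frac1{20}$. By Jensen's inequality the maximum of
$\nu(v)/\nu(a)^2$ is $\frac12$, attained at a point mass where $a=\frac13$.

\paragraph{The inequality $\underline K>1$}
The set $\{\mu:D(\mu\|\lambda)\le2\beta\}$ is weakly compact and contains no
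point mass. By (\ref{sigma}), $\sigma_\mu^2$ is weakly continuous, so it has a
minimum $\delta>0$ on this set. For
$\Lambda=\sum_lw_lS_{\mu_l}\in\mathcal M_\beta$, at least half of the weight
lies in this set. Let $s=\min\{\frac12,\sqrt R\}$. The couplings above give,
for $\theta>0$,
\[
\Lambda(\theta)+R\ge\theta\Big(\Lambda'(0)+s\sum_lw_l\sigma_{\mu_l}^2\Big)
\ge\theta\big(\Lambda'(0)+s\delta/2\big).
\]
Since $\Lambda^-(R)\le\Lambda'(0)\le1$, we conclude that
$\underline K^p\ge1+s\delta/2>1$.

\begin{thebibliography}{99}
\bibitem{BWO} Y. Bai, X. Wu, A. \"Ozg\"ur, Information constrained optimal
transport: from Talagrand, to Marton, to Cover, arXiv:2008.10249.
\bibitem{BGRS} K. Beyer, J. Goldstein, R. Ramakrishnan, U. Shaft, When is
``nearest neighbor'' meaningful?, Proc. ICDT, 1999.
\bibitem{BM} G. Biau, D. M. Mason, High-dimensional $p$-norms, arXiv:1311.0587.
\bibitem{CT} T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd
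ed., Wiley, 2006.
\bibitem{DK} A. Dembo, I. Kontoyiannis, Source coding, large deviations, and
approximate pattern matching, IEEE Trans. Inform. Theory 48 (2002).
\bibitem{DG} S. Di Marino, A. Gerolin, An optimal transport approach for the
Schr\"odinger bridge problem and convergence of Sinkhorn algorithm, J. Sci.
Comput. 85 (2020); arXiv:1911.06850.
\bibitem{DKa} R. J. Durrant, A. Kab\'an, When is `nearest neighbour'
meaningful: a converse theorem and implications, J. Complexity 25 (2009).
\bibitem{FWV} D. Fran\c cois, V. Wertz, M. Verleysen, The concentration of
fractional distances, IEEE Trans. Knowl. Data Eng. 19 (2007).
\bibitem{G} C. Giannella, New instability results for high dimensional nearest
neighbor search, arXiv:0906.0684.
\bibitem{KS} M. Kanabar, J. Scarlett, Mismatched rate-distortion theory:
ensembles, bounds, and general alphabets, arXiv:2203.15193.
\bibitem{Ma} K. Marton, A simple proof of the blowing-up lemma, IEEE Trans.
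Inform. Theory 32 (1986).
\bibitem{Mc} C. McDiarmid, On the method of bounded differences, Surveys in
Combinatorics, Cambridge University Press, 1989.
\bibitem{P} V. Pestov, On the geometry of similarity search: dimensionality
curse and concentration of measure, Inform. Process. Lett. 73 (2000).
\bibitem{SLY} N. Saldi, T. Linder, S. Y\"uksel, Randomized quantization and
source coding with constrained output distribution, IEEE Trans. Inform. Theory
61 (2015).
\bibitem{TGMG} I. Y. Tyukin, B. Grechuk, E. M. Mirkes, A. N. Gorban, When
fractional quasi $p$-norms concentrate, arXiv:2505.19635.
\bibitem{Y} L. Yu, Exact exponents for concentration and isoperimetry in
product Polish spaces, arXiv:2205.07596.
\end{thebibliography}
\end{document}
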